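# Secrecy Capacity of Clustered Distributed Storage Beyond the Cut-Set Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a storage system with $n$ nodes in $L$ clusters of size $m\ge2$. Any $k$ nodes recover the file, and an eavesdropper reads the cross-cluster repair traffic of $e$ clusters. Choi, Sohn, Yoon and Moon gave a cut-set bound on the secrecy capacity and attained it when the node storage size is at least the repair bandwidth. We treat smaller storage sizes for $1\le e\le L-2$ and $k\ge(e+1)m$. Repair is functional with $n-1$ helpers, the number of failures is unlimited, and only the source generates randomness.

We prove an upper bound that is strictly below the cut-set bound at every positive storage size smaller than the repair bandwidth, and that equals the capacity in an explicit storage-limited range. For $e\ge0.64(L-1)$ we prove a second bound, which is the exact capacity at every storage size if $k=n-1$. It is also exact if $m\mid k$ or $k>n-m$, provided that the clusters are small or the per-helper cross-cluster bandwidth is at most half the intra-cluster one. The cut-set bound can exceed the capacity by an arbitrarily large factor.

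## I. Introduction

A distributed storage system (DSS) keeps a file available by rebuilding failed nodes from the surviving ones [3]. The repair traffic can leak the file. The largest file that stays perfectly secret despite this traffic is the secrecy capacity, introduced for DSSs by Pawar, El Rouayheb and Ramchandran [4].

Data centers group their nodes into clusters, such as racks, and traffic between clusters passes through switches. Choi, Sohn, Yoon and Moon [1] introduced the *node-restricted* eavesdropper, who taps some switches but cannot read the nodes. Their Theorem 1 is a cut-set bound on the secrecy capacity. They attain it for $k=n-1$ in the bandwidth-limited regime, where a node can store everything it downloads. The journal version [2] gives a functional-repair bound for unequal intra- and cross-cluster bandwidths, and matching codes in the same regime. Prakash, Abdrashitov and Médard [6] consider a different eavesdropper, who reads whole clusters.

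Stronger bounds are known for *exact* repair without clusters [7]–[9]. They use the fact that a helper must store the messages that the eavesdropper sees it send, an idea also found in [10]. In particular, Ye, Liu, Shum and Yeung [9] showed for $k=n-1$ that the minimum-bandwidth point is the only corner of the tradeoff precisely when at least $(n-2)/4$ nodes are tapped. These results do not cover the model of [1]. There, stored contents and messages may change at every repair, and the links inside a cluster are hidden.

This paper makes three contributions. All assume $n-1$ helpers, unlimited failures, randomness at the source only, $1\le e\le L-2$ and $k\ge(e+1)m$.

1. We strengthen the cut-set bound (Theorem 1) and show that, for positive storage, the cut-set bound is tight *only* in the bandwidth-limited regime (Corollary 1).
2. We determine the capacity in an explicit storage-limited range, where it is optimal to send nothing between clusters (Corollary 2).
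3. For $e\ge0.64(L-1)$, we determine the capacity at all storage sizes when $k=n-1$, and for further values of $k$ under the conditions of Theorem 2.

The converses allow nonlinear repair rules that depend on the whole failure history. We adapt the idea of [7]–[10] to this setting by first saturating the eavesdropper's view and then, for Theorem 2, averaging over a stationary failure process. The matching code combines known components.

Section II gives the model. Section III contains the general bound and the code. Section IV treats the case of many compromised clusters, and Section V concludes.

## II. Backgrounds

### A. Clustered Distributed Storage Systems

There are $n=Lm$ nodes in $L$ clusters of size $m\ge2$, and $c(i)$ is the cluster of node $i$. Node $i$ stores $W_i$, of size at most $\alpha$. A set in a subscript denotes the corresponding tuple. The source computes the initial contents from a uniform file $M$ and a private key, both on finite alphabets.

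When a node fails, every other node sends a function of its own content to the newcomer. The message has size at most $\beta_I$ within a cluster and at most $\beta_X$ between clusters, where $\beta_I\ge\beta_X>0$ (see [5]). The newcomer stores a function of these messages. All functions are deterministic and may depend on the past failures. After any finite sequence of failures, any $k$ nodes must determine $M$. The cross-cluster and total repair bandwidths are
$$\gamma_X=(n-m)\beta_X,\qquad \gamma=(m-1)\beta_I+\gamma_X .$$

### B. Eavesdropper Model and Secrecy Capacity

The eavesdropper chooses a set $E$ of $e$ clusters and sees every cross-cluster message that enters or leaves one of them. A scheme is secure if her view is independent of $M$ for every $E$ and every failure sequence. The secrecy capacity $C_s$ is the supremum of $H(M)/\sigma$ over $\sigma>0$ and secure schemes with parameters $(\sigma\alpha,\sigma\beta_I,\sigma\beta_X)$. Our bounds are homogeneous, so we take $\sigma=1$ in the converses. In the notation of [1], $m=n_I$, $e=L_c$ and $\beta_X=\beta_c$.

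Throughout, $1\le e\le L-2$ and $(e+1)m\le k\le n-1$. Write
$$k=\kappa m+r\ \ (0\le r<m),\qquad s=\kappa-e,\qquad t=L-1-e,$$
so that $1\le s\le t$. Define
$$f_j(a)=\sum_{i=1}^{j}\min\{a,(m-i)\beta_I\},\qquad F_k(a)=\kappa f_m(a)+f_r(a).$$
We define $F_j$ in the same way for every integer $j\ge0$. Since $f_j$ is concave in $j$,
$$\sum_c f_{k_c}(a)\ge F_j(a)\quad\text{if }0\le k_c\le m\text{ and }\sum_ck_c=j.\tag{1}$$

### C. The Cut-Set Bound

Let clusters $1,\dots,e$ be compromised. A *cut* is a choice of integers $0\le p_c\le k_c\le m$ with $\sum_ck_c=k$. Let $K$ and $P$ consist of the first $k_c$ and the first $p_c$ nodes of each cluster $c$. With $\tau_c=(k_c-p_c)\beta_X$, the value of the cut is
$$\Gamma=\sum_{c}\Big[p_c\alpha+\sum_{i=p_c+1}^{k_c}(m-i)\beta_I\Big]+\sum_{e<c<c'}\big[(m-p_{c'})\tau_c+(m-k_c)\tau_{c'}\big].\tag{2}$$

Equivalently, give a pair of nodes weight $\beta_I$ if they share a cluster, $\beta_X$ if they lie in two different uncompromised clusters, and $0$ otherwise. Then $\Gamma$ is $\alpha|P|$ plus the weight of the pairs that meet $K$ and avoid $P$.

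The cut-set bound is $U_0=\min\Gamma$. The flow-graph argument of [1], applied to any $k$ nodes failing in any order, gives a value of at least $U_0$. Indeed, take $P$ to be the nodes cut at their storage edge. For $\beta_I=\beta_X=\beta$, the bound in [1, Theorem 1] is
$$e f_m(\alpha)+\sum_{i=em+1}^{k}\min\{(n-i)\beta,\alpha\}\ \ge\ U_0.\tag{3}$$
It is the value of a cut with $K=K_0$, the set of the first $k$ nodes when the clusters are listed one after another.

## III. Node-Restricted Eavesdropper: A General Bound

### A. Upper Bound

For $w\ge0$, let $\Gamma(w)$ be obtained from (2) by replacing each $\tau_c$ with $\min\{w,\tau_c\}$ and then subtracting
$$w\Big(e|P|+\sum_{c\le e}p_c\Big).$$
The parameter $w$ measures what a node can send to another cluster without the eavesdropper knowing it. A small $w$ limits the cross-cluster links, and a large $w$ uses up storage.

**Theorem 1** (Node-restricted eavesdropper: strengthened upper bound). *The secrecy capacity satisfies*
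$$C_s\le U_1:=\max_{0\le w\le\alpha/(e+1)}\ \min_{\text{cuts}}\Gamma(w)\le U_0 .$$

We first reduce to a scheme in which the eavesdropper has nothing more to learn. Random variables that determine each other are identified.

**Lemma 1** (Saturation). *From any secure scheme one obtains random variables $Z_1,\dots,Z_L$ and a finite nonempty set $\Omega$ of states $\omega=(W_1,\dots,W_n)$. For each $\omega\in\Omega$ and each node $j$ there is a repair of $j$ leading to a state $\omega^j\in\Omega$, and the following hold.*

1. *All states and repairs meet the storage, bandwidth and recovery requirements.*
2. *$I(M;Z_E)=0$ whenever $|E|=e$.*
3. *Every message between different clusters $c,c'$ is a function of $Z_c$ and also a function of $Z_{c'}$.*

*Proof.* Let $Z_c(h)$ be the traffic entering or leaving cluster $c$ during the failure sequence $h$. The sample space is finite, so it has finitely many partitions. Hence some $h_0$ maximizes $\sum_cH(Z_c(h))$. Put $Z_c=Z_c(h_0)$, which gives property 2.

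If $h$ extends $h_0$, then $Z_c(h)$ determines $Z_c$, and by maximality the two have the same entropy. So $Z_c$ determines $Z_c(h)$. Let $\Omega$ be the set of states reached by extensions of $h_0$. For each state, fix one extension that reaches it and use the repair rules prescribed there. Properties 1 and 3 follow. ∎

For a node $i$ and a cluster $c\ne c(i)$, let $V_{i,c}$ be the common part [14] of $W_i$, $Z_{c(i)}$ and $Z_c$. This is the tuple of all random variables that are functions of each of the three. It determines every message that $i$ sends to cluster $c$, and it depends on the state only through $W_i$. The tuple $V_i=(V_{i,c})_{c\ne c(i)}$ is a function of $W_i$ and also of $Z_{c(i)}$.

*Proof of Theorem 1.* Clearly $\Gamma(w)\le\Gamma$, so $U_1\le U_0$.

Fix $\omega\in\Omega$. For $0\le a\le e$, let $w_a$ be the mean of $H(V_{i,c}\mid Z_A)$ over nodes $i$, clusters $c\neq c(i)$, and sets $A$ of $a$ clusters other than $c$ and $c(i)$. Conditioning reduces entropy, so $w_a\ge w:=w_e$.

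Take distinct clusters $c_1,\dots,c_{e+1}$ other than $c(i)$, and put $A_a=\{c_1,\dots,c_a\}$. The chain rule gives
$$I(W_i;Z_{A_e})\ge\sum_{a=0}^{e-1}H(V_{i,c_{a+1}}\mid Z_{A_a}),\qquad H(V_i)\ge\sum_{a=0}^{e}H(V_{i,c_{a+1}}\mid Z_{A_a}).$$
The means of the two left sides are therefore at least $ew$ and $(e+1)w$. In particular $w\le\alpha/(e+1)$.

Now number the clusters, and the nodes within each cluster, uniformly at random. Let $E=\{1,\dots,e\}$. For a position $i$ outside $E$, the mean of $H(W_i\mid Z_E)$ is at most $\alpha-ew$. For a position inside $E$, we have $H(W_i\mid Z_E)\le H(W_i\mid V_i)\le\alpha-H(V_i)$, whose mean is at most $\alpha-(e+1)w$.

Fix a cut. Starting from $\omega$, fail the nodes of $K\setminus P$ once each, cluster by cluster, in increasing order. By induction along this order, the final contents of $K$ are determined by $Z_E$ and the following data.

- (a) The contents of $P$.
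- (b) For each $c$ and each $p_c<i\le k_c$, the messages to the $i$th node of cluster $c$ from the last $m-i$ nodes of that cluster.
- (c) For $e<c<c'$, the messages into $c$ from the $m-p_{c'}$ nodes of $c'$ outside $P$, and the messages into $c'$ from the $m-k_c$ nodes of $c$ outside $K$.

Indeed, any other message either crosses the boundary of a compromised cluster or comes from a node of $K$ that already holds its final content.

A sender $i$ in (c) still holds its content from $\omega$. Its messages into a cluster $c$ are therefore jointly a function of $V_{i,c}$ in state $\omega$, and their total size is at most $\tau_c$. Their mean entropy given $Z_E$ is thus at most $\min\{w,\tau_c\}$.

The final contents of $K$ determine $M$, and $H(M)=H(M\mid Z_E)$. Adding the mean conditional entropies of (a), (b) and (c) gives $H(M)\le\Gamma(w)$. The number $w$ does not depend on the cut, so the theorem follows. ∎

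### B. Coding Scheme

We split each node between a regenerating code inside its cluster and the repetition code of [11] between clusters. Secrecy comes from Gabidulin precoding, as in [10], [13]. The local code is of the type constructed by Wu [12], and we include a short proof of the property we need.

**Proposition 1** (Achievable file size). *Let $0\le y\le\min\{\alpha,\gamma_X\}$, $a=\alpha-y$ and $g=y/(n-m)$. Put*
$$\varphi(x)=\sum_{j=0}^{x-1}\big(\min\{a,j\beta_I\}-jg\big).$$
*Then*
$$C_s\ge Lf_m(a)+gm^2\binom{t+1}{2}-g\binom{n-k}{2}-\max\sum_c\varphi(x_c),\tag{4}$$
*where the maximum is over integers $0\le x_c\le m$ with sum $n-k$. In particular $C_s\ge F_k(\alpha)$.*

*Proof.* By scaling and continuity we may assume that $a$, $\beta_I$ and $g$ are integers. Write $f_i=f_i(a)$. We describe coding vectors over a large field $\mathbb F_q$.

*Local code.* Each cluster has its own space $\mathbb F_q^{f_m}$, in which each of its nodes holds $a$ vectors. We maintain the property that any $i$ nodes of the cluster have rank at least $f_i$. Vectors in general position have this property initially.

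Suppose node $j$ fails, and let $J\ni j$ be a set of $i$ nodes of its cluster. Start with the span of $J\setminus\{j\}$, of dimension at least $f_{i-1}$. While the current span has dimension below $f_i$, every local helper $h\notin J$ holds a vector outside it, because $(J\setminus\{j\})\cup\{h\}$ has rank at least $f_i$. At most $\min\{a,(m-i)\beta_I\}$ such vectors are needed. So the newcomer can download and store them.

Thus, for each $J$, some $f_i\times f_i$ minor is a nonzero polynomial of degree at most $2f_m$ in the repair coefficients. If $q>2^mf_m$, one choice of coefficients makes all these minors nonzero. The same field therefore serves for all repairs.

*Cross-cluster code.* Each pair of nodes in different clusters shares $g$ new coordinates, which are repaired by copying. This uses storage $y$ per node and bandwidth $g\le\beta_X$ per cross-cluster helper.

A set of $k$ nodes that omits $x_c$ nodes of cluster $c$ has rank at least
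$$\sum_cf_{m-x_c}+g\Big[m^2\binom L2-\sum_{c<c'}x_cx_{c'}\Big].$$
Let $R$ be the minimum of this expression. All vectors ever seen by the eavesdropper lie in a space of dimension $R_E=gm^2\big[\binom L2-\binom{t+1}2\big]$. The right side of (4) equals $R-R_E$, which we may assume is positive.

*Precoding.* Identify the whole space $\mathbb F_q^N$ with $\mathbb F_{q^N}$. The source forms $\psi(X)=\sum_{i=0}^{R-1}\psi_iX^{q^i}$. The first $R_E$ coefficients are independent uniform keys, and the others are the file. A node holding the vector $x$ stores $\psi(x)$. Since $\psi$ is $\mathbb F_q$-linear, the repairs carry over.

A square Moore matrix at $\mathbb F_q$-independent points is invertible. Hence any $k$ nodes determine $\psi$. For the same reason, the values of $\psi$ on a basis of the eavesdropper's space are uniform for every file. This proves (4). The last claim follows from $y=0$ and (1). ∎

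### C. Tightness of the Bounds

**Corollary 1** (When the cut-set bound is tight). *If $0<\alpha<\gamma$, then $C_s\le U_1<U_0$. If $\alpha\ge\gamma$, then $C_s=U_0$.*

The second statement is the bandwidth-limited case treated in [1], [2]. The first shows that (3) is attained at no smaller positive storage size.

*Proof.* A cut with $P=\emptyset$ has value equal to the total weight minus the weight inside the complement of $K$. The latter is at most
$$\beta_X\binom{n-k}2+(\beta_I-\beta_X)\sum_c\binom{m-k_c}2 .$$
The set $K_0$ maximizes this expression and attains it. So $(K_0,\emptyset)$ is optimal among cuts with $P=\emptyset$. If $\alpha\ge\gamma$, its value equals the right side of (4) at $y=\gamma_X$. This proves the second statement.

Let $0<\alpha<\gamma$. By continuity and compactness, it suffices to show that $\min\Gamma(w)<U_0$ for each $w$.

*Case 1) $w=0$.* Here $\min\Gamma(0)=F_k(\alpha)$ by (1). We show that every cut has $\Gamma>F_k(\alpha)$. This is clear if the second sum in (2) is positive.

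Otherwise, either all nodes of $K$ in uncompromised clusters lie in $P$, or some whole uncompromised cluster lies in $P$. In both cases the clusters with $p_c=k_c$ contain $z\ge m$ nodes of $K$. Hence
$$\Gamma\ge z\alpha+F_{k-z}(\alpha)>F_k(\alpha).$$
The last step holds because the increments of $j\mapsto F_j(\alpha)$ are at most $\alpha$, and every $m$th increment is zero.

*Case 2) $w>0$.* If some minimizer of $\Gamma$ has $P\neq\emptyset$, then it has $\Gamma(w)\le U_0-ew$. Otherwise $(K_0,\emptyset)$ is a minimizer, and it has $k_{e+1}=m$. If $w<m\beta_X$, replacing $\tau_{e+1}$ by $w$ strictly lowers its value. If $w\ge m\beta_X$, change $p_{e+1}$ to $1$. The new cut has
$$\Gamma(w)\le U_0-(m-1)\beta_I-tm\beta_X+\alpha-ew\le U_0+\alpha-\gamma<U_0.\qquad∎$$

**Corollary 2** (Capacity in the storage-limited regime). *Let $1\le p\le m-1$ be an integer with $(m-p-1)\beta_I\le\alpha\le(m-p)\beta_I$. Let $k_c$ be the number of nodes of $K_0$ in cluster $c$, and let $p_c=\min\{p,k_c\}$. If*
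$$e\Big(p+\sum_cp_c\Big)\ \ge\sum_{c>e:\ k_c>p}\ \sum_{c'>c}(m-p_{c'}),\tag{5}$$
*then $C_s=F_k(\alpha)$. In particular, $C_s=(k-\kappa)\alpha$ for all $\alpha\le\beta_I$ whenever*
$$e(k-\kappa+m-1)\ge\binom s2+s(n-k).\tag{6}$$

*Proof.* For this cut, the first sum in (2) equals $F_k(\alpha)$, and all terms $(m-k_c)\tau_{c'}$ vanish. Also $\tau_c=0$ unless $k_c>p$. So $\Gamma(w)-F_k(\alpha)$ is at most $w$ times the right side of (5), minus $w$ times its left side. Theorem 1 and Proposition 1 now give $C_s=F_k(\alpha)$. Condition (6) is (5) with $p=m-1$. ∎

As an example, take the system $n=100$, $k=85$, $L=10$ of [1], with $\beta_I=\beta_X=1$, $e=2$ and $\alpha=3$. For $p=7$, condition (5) reads $136\ge135$. Hence $C_s=207$, whereas (3) gives $243$.

## IV. Node-Restricted Eavesdropper: Many Compromised Clusters

We now show that the split used in Proposition 1 is optimal at every storage size, under the conditions below.

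**Theorem 2** (Many compromised clusters: upper bound and secrecy capacity). *Suppose that*
$$\sum_{j=t}^{L-2}\frac1j\ge1,\tag{7}$$
*which holds whenever $e\ge0.64(L-1)$. Let $T=\sum_{b=1}^{\lceil k/m\rceil-e}(t+1-b)$. Then*
$$C_s\le\max_{0\le y\le\min\{\alpha,\gamma_X\}}\Big\{F_k(\alpha-y)+\frac{mT}{L-1}\,y\Big\}.\tag{8}$$
*Equality holds for every $\alpha$ in each of the following cases.*

- *(i) $k=n-1$.*
- *(ii) $m\mid k$ or $k>n-m$, and in addition $m\le\nu$ or $\beta_X\le(1-2/\nu)\beta_I$, where $\nu=\lfloor\kappa(L-1)/T\rfloor$.*

*For the values of $k$ in (ii), $\nu\ge4$ always, and $\nu\ge17$ if $e\ge2L/3$.*

The sum in (7) lies between $\ln\frac{L-1}{t}$ and $e/t$. This gives the stated sufficient condition, and it shows that (7) implies $e\ge t$.

We will use Han's inequality [15] in the following form. If $B$ is a uniform $b$-subset of $\{1,\dots,u\}$, then
$$\mathbb E\,H(Y_B\mid Y_{B^{\mathrm c}},U)\le\frac bu\,H(Y_1,\dots,Y_u\mid U).\tag{9}$$
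To see this, expand the joint entropy by the chain rule in a random order. The terms have nonincreasing means, and the left side is the sum of the last $b$ means.

### A. Stationary Failure Process

Under functional repair, a newcomer need not resemble the node it replaces. The next lemma lets us exchange the two on average.

**Lemma 2** (Stationary laws). *There are probability laws $\mu,\mu_1,\dots,\mu_L$ on $\Omega$ such that the following hold for real functions $\Phi$ of the state.*

- *(S1) If $\Phi$ depends only on nodes outside cluster $c$, then $\mathbb E_{\mu_c}\Phi=\mathbb E_\mu\Phi$.*
- *(S2) If $\Phi$ depends only on a nonempty set $B$ of clusters, then $\mathbb E_\mu\Phi=\frac1{|B|}\sum_{c\in B}\mathbb E_{\mu_c}\Phi$.*
- *(S3) If $\Phi$ depends only on a nonempty set $J$ of nodes of cluster $c$ and on nodes outside $c$, then $\mathbb E_{\mu_c}\Phi(\omega)=\frac1{|J|}\sum_{j\in J}\mathbb E_{\mu_c}\Phi(\omega^j)$.*

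*Proof.* Let $Q_c$ be the transition matrix on $\Omega$ that repairs a uniform node of cluster $c$. Since $\Omega$ is finite, the powers of $Q_c$ have a Cesàro limit $\bar Q_c$, and $\bar Q_cQ_c=\bar Q_c$. Let $\mu$ be stationary for $\frac1L\sum_c\bar Q_c$, and put $\mu_c=\mu\bar Q_c$.

The matrix $\bar Q_c$ changes only cluster $c$, which gives (S1). For (S2), use $\mu=\frac1L\sum_c\mu_c$ and cancel the terms $c\notin B$ by (S1). For (S3), use $\mu_c=\mu_cQ_c$ and cancel the terms $j\notin J$, for which $\Phi(\omega^j)=\Phi(\omega)$. ∎

Entropies are computed in a fixed state and regarded as functions of that state. The bracket $\langle\cdot\rangle$ denotes their mean over a uniform cluster $c$ and a state $\omega\sim\mu_c$. Any further nodes or sets in the bracket are chosen uniformly, and independently of $\omega$ given $c$. Put
$$O_{c,c'}=(V_{i,c'})_{i\in c},\qquad O_c=(V_i)_{i\in c},\qquad D_c=(O_{c',c})_{c'\ne c}.$$
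Thus $O_c$ determines what cluster $c$ can send out, and $D_c$ determines what it can download. Both are functions of $Z_c$, and $D_c$ depends only on nodes outside $c$.

### B. Traffic Inside a Cluster

Consider the repair of a node $j\in c$ in state $\omega$. Let $X_j$ be its cross-cluster download, which is a function of $D_c$. Let $Y=(Y_i)_{i\in c\setminus\{j\}}$ be its local download. Primes refer to the state $\omega^j$. Define
$$y=\langle I(V_j';X_j)\rangle,\qquad\lambda=\langle H(V_j'\mid X_j)\rangle,\qquad\Lambda=m\lambda .$$
Then $0\le y\le\min\{\alpha,\gamma_X\}$. By (S3) with $J=\{j\}$, we have $\langle H(V_j)\rangle=y+\lambda$ and $\langle H(V_j\mid D_c)\rangle\le\lambda$. Hence
$$\langle H(O_c)\rangle\le my+\Lambda,\qquad\langle H(O_c\mid D_c)\rangle\le\Lambda.\tag{10}$$
The quantity $\lambda$ measures outgoing data that is rebuilt over the hidden links. The next lemma shows that such data takes bandwidth away from the data kept inside the cluster.

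**Lemma 3** (Local bounds). *For a uniform set $J$ of $i$ nodes of $c$,*
$$\langle H(W_J\mid D_c)\rangle\le f_i(\alpha-y).\tag{11}$$
*Moreover, with $W_c$ denoting the content of the whole cluster,*
$$\pi:=\langle H(W_c\mid O_c,D_c)\rangle\le f_m(\alpha-y)-\Lambda/2.\tag{12}$$

*Proof.* Let $j$ be uniform in $J$, and put $J^-=J\setminus\{j\}$. By (S3) and the chain rule,
$$\langle H(W_J\mid D_c)\rangle=\langle H(W_{J^-}\mid D_c)\rangle+\langle H(W_j'\mid W_{J^-},D_c)\rangle .$$
The last term is at most $\langle H(W_j'\mid X_j)\rangle\le\alpha-y$. It is also at most $(m-i)\beta_I$, since only the messages $Y_{c\setminus J}$ are not determined by the conditioning. Induction on $i$ gives (11).

In the same way,
$$\langle H(W_J\mid V_J,D_c)\rangle\le\langle H(W_{J^-}\mid V_{J^-},D_c)\rangle+\delta_i,\qquad\delta_i=\langle H(W_j'\mid W_{J^-},V_j',X_j)\rangle .$$
We bound $\delta_i$ in two ways. First, $\delta_i\le\langle H(W_j'\mid V_j')\rangle\le\alpha-y-\lambda$. Second, $V_j'$ is a function of $(Y,X_j)$, so
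$$\langle H(Y\mid V_j',X_j)\rangle=\langle H(Y\mid X_j)\rangle-\lambda\le(m-1)\beta_I-\lambda .$$
By (9),
$$\delta_i\le\langle H(Y_{c\setminus J}\mid Y_{J^-},V_j',X_j)\rangle\le(m-i)\beta_I-\frac{m-i}{m-1}\lambda .$$
Together the two bounds give
$$\delta_i\le\min\{\alpha-y,(m-i)\beta_I\}-\frac{m-i}{m-1}\lambda .$$
Summing over $i=1,\dots,m$ proves (12). ∎

### C. Traffic Between Clusters

For $t\le u\le L-1$, let $A$ be a uniform set of $L-1-u$ clusters other than $c$, so that $u$ clusters remain outside $A\cup\{c\}$. Define
$$\begin{aligned}v_u&=\langle H(O_c\mid Z_A)\rangle,&\iota_u&=\langle H(D_c\mid Z_A)\rangle,\\ d_u&=\langle H(D_c\mid O_c,Z_A)\rangle,&\ell_u&=\langle H(O_c\mid D_c,Z_A)\rangle .\end{aligned}$$
The chain rule and (10) give
$$\iota_u+\ell_u=v_u+d_u,\qquad\ell_u\le\Lambda.\tag{13}$$
The eavesdropper corresponds to $u=t$.

**Lemma 4** (Cross-cluster bound). *Under (7),*
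$$\iota_t+\ell_t\le\Lambda+\frac{t\,m\,y}{L-1}.$$

*Proof.* Let $u>t$, and let $c'$ be uniform among the $u$ remaining clusters. The components of $D_c$ that come from $A$ are functions of $Z_A$. By subadditivity,
$$\langle H(O_{c',c}\mid Z_A)\rangle\ge\frac{\iota_u}u,\qquad\langle H(O_{c',c}\mid O_c,Z_A)\rangle\ge\frac{d_u}u.\tag{14}$$

Since $O_{c',c}$ is a function of each of $D_c$ and $Z_{c'}$,
$$d_u-d_{u-1}=\langle I(D_c;Z_{c'}\mid O_c,Z_A)\rangle\ge\frac{d_u}u .$$
Thus $d_u/u\ge d_{u-1}/(u-1)$, and by induction $d_u/u\ge d_t/t$.

Similarly, $O_{c,c'}$ is a function of each of $O_c$ and $Z_{c'}$, so
$$v_u-v_{u-1}\ge\langle H(O_{c,c'}\mid Z_A)\rangle=\langle H(O_{c',c}\mid Z_A)\rangle .$$
For the equality, both means may be taken under $\mu$: the first by (S2) with $B=\{c\}$, and the second by (S1). Under $\mu$ they differ only in the names of $c$ and $c'$.

By (13) and (14), we get $v_u-v_{u-1}\ge(v_u+d_u-\Lambda)/u$. Rearranging,
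$$\frac{v_u-\Lambda}u-\frac{v_{u-1}-\Lambda}{u-1}\ge\frac{d_u}{u(u-1)}\ge\frac1{u-1}\cdot\frac{d_t}t .$$
Sum over $u=t+1,\dots,L-1$, and use (7) and (10):
$$\frac{v_t+d_t-\Lambda}t\le\frac{v_{L-1}-\Lambda}{L-1}\le\frac{my}{L-1}.$$
The lemma follows from (13). ∎

### D. Proof of Theorem 2

*Upper bound.* Let $E$ be a uniform set of $e$ clusters, and $B$ a uniform set of $b$ other clusters. Let $G_b$ be the mean of $H(W_B\mid Z_E)$ under $\mu$, with $G_0=0$. For $1\le b\le s$, properties (S2) and (S1) give
$$G_b-G_{b-1}=\langle H(W_c\mid W_{B^-},Z_E)\rangle,$$
where $c\notin E$ and $B^-$ is a uniform $(b-1)$-subset of the $t$ remaining clusters. Now
$$H(W_c\mid W_{B^-},Z_E)\le H(D_c\mid W_{B^-},Z_E)+H(O_c\mid D_c,Z_E)+H(W_c\mid O_c,D_c).$$
The contents $W_{B^-}$ determine $O_{c',c}$ for $c'\in B^-$. So (9) gives
$$\langle H(D_c\mid W_{B^-},Z_E)\rangle\le\frac{t+1-b}t\,\iota_t.\tag{15}$$
This inequality is also valid for $b=s+1$. Using Lemma 4 and $\ell_t\le\Lambda$, we obtain
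$$G_b-G_{b-1}\le\frac{t+1-b}t\,\iota_t+\ell_t+\pi\le\pi+\Lambda+(t+1-b)\frac{my}{L-1}.\tag{16}$$

For a compromised cluster $c$, we have $H(W_c\mid Z_E)\le H(W_c\mid Z_c)$. By (S2), the right side has the same mean under $\mu$ and $\mu_c$. Since $Z_c$ determines $O_c$ and $D_c$, this mean, averaged over $c$, is at most $\pi$. Hence $H(W_E\mid Z_E)$ has mean at most $e\pi$ under $\mu$.

If $r=0$, take $|B|=s$. The clusters $E\cup B$ determine $M$, so $H(M)\le e\pi+G_s$. Put $\rho=0$ in this case.

If $r>0$, take $|B|=s$, add $r$ uniform nodes of a further uniform cluster $c$, and draw the state from $\mu_c$. By (S1), the clusters $E\cup B$ still contribute at most $e\pi+G_s$. By (15) with $b=s+1$ and by (11), the added nodes contribute at most $\rho\,\iota_t+f_r(\alpha-y)$, where $\rho=(t-s)/t$.

In both cases, (12), (16) and Lemma 4 give
$$H(M)\le F_k(\alpha-y)+\frac{mT}{L-1}y+\Big(\rho-\frac{e-s}2\Big)\Lambda .$$
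Recall that $e\ge t\ge s\ge1$. If $\rho>0$, then $t\ge2$, so $\rho\le(t-s)/2\le(e-s)/2$. The last term is therefore never positive, which proves (8).

*Achievability.* Assume that $m\mid k$ or $k>n-m$. This includes case (i). From now on, let $y$ be the smallest maximizer in (8), and let $a$, $g$ and $\varphi$ be as in Proposition 1. If $y=0$, that proposition already gives equality, so let $y>0$.

When the $x_c$ count the nodes omitted by $K_0$, the expression in (4) equals
$$F_k(a)+gm^2\Big[\binom{t+1}2-\binom{L-\lceil k/m\rceil}2\Big]=F_k(a)+\frac{mT}{L-1}y .$$
It remains to show that this choice maximizes $\sum_c\varphi(x_c)$. In case (i) it is the only choice, up to order.

In case (ii), let $p$ be the number of $j\in\{0,\dots,m-1\}$ with $j\beta_I>a$, so that $a\ge(m-1-p)\beta_I$. The objective in (8) is piecewise linear, and its left slope at $y$ is positive. Hence $\kappa p<mT/(L-1)$, which gives $\nu p\le m-1$. Thus $a\ge(m-1)(1-1/\nu)\beta_I$, and $a\ge(m-1)\beta_I$ if $m\le\nu$. Since $g\le\beta_X\le\beta_I$, either hypothesis in (ii) yields
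$$2a\ge(m-1)(\beta_I+g).$$
For $1\le x\le m-1$ it follows that
$$\varphi(x+1)-\varphi(x)=\min\{a,x\beta_I\}-xg\ge\frac{x(\beta_I-g)}2\ge\frac{\varphi(x)}x .$$
So $\varphi(x)/x$ is nondecreasing on $\{1,\dots,m\}$. With $x^*=\min\{m,n-k\}$, we conclude that
$$\sum_c\varphi(x_c)\le(n-k)\frac{\varphi(x^*)}{x^*},$$
and $K_0$ gives equality.

*The size of $\nu$.* For these values of $k$, we have $T=s(2t+1-s)/2\le st$, while $\kappa\ge2s$ and $L-1\ge2t$. Hence $\nu\ge4$. If $e\ge2L/3$, put $z=t+1$, so that $e\ge2z$. Then
$$\frac T{\kappa(L-1)}\le\frac{s(2z-1-s)}{2(2z+s)(3z-1)}\le\frac{s(2z-s)}{6z(2z+s)}\le\frac1{17}.$$
The last step is the inequality $12z^2-28zs+17s^2\ge0$, which holds because the discriminant is negative. ∎

### E. Discussions on the Secrecy Capacity

Consider the example of [1], with $n=6$, $k=5$, $L=3$, $e=1$ and $\beta_I=\beta_X=1$. Condition (7) holds, and Theorem 2 gives
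$$C_s=\min\{3\alpha,\ \alpha+2,\ 7\}.$$

| $\alpha$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bound (3) | 4 | 6 | 7 | 7 | 7 |
| Capacity $C_s$ | 3 | 4 | 5 | 6 | 7 |

The ratio between (3) and the capacity is unbounded. Fix $m$, and take $k=n-1$, $\beta_I=\beta_X=1$, $L-e=\lfloor L^{2/3}\rfloor$ and $\alpha=(L-e)m$. Then (3) is at least $\binom{\alpha}{2}$, which has order $L^{4/3}$, while (8) is $O(L)$.

Both capacity formulas need a lower bound on $e$. To see this, let $k=n-1$ and apply the precoding of Proposition 1 to parity layers of the kind used in [8], [9].

For Corollary 2, condition (6) holds once $e\ge L/(2m-2)$. In the other direction, let $0<\alpha\le\beta_X$ and place a single-parity code on the $2m$ nodes of each pair of clusters. This securely stores $\binom{t+1}2(2m-1)\alpha/(L-1)$, which exceeds $F_k(\alpha)=L(m-1)\alpha$ when $e<L/(4m-2)$. So in this case the threshold is correct within a factor of three.

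For Theorem 2, replace the repetition code by a single-parity code on every triple of nodes from three different clusters. This is feasible for $y\le\gamma_X/2$, and it multiplies the second term in (8) by $\frac{4(L-e-2)}{3(L-2)}$. The factor exceeds one when $e<(L-2)/4$. Then (8) fails at every $\alpha$ that has a maximizer in $(0,\gamma_X/2]$. The constant $0.64$ therefore cannot be lowered below $1/4$.

## V. Conclusion

For $1\le e\le L-2$, $k\ge(e+1)m$ and positive storage, the cut-set bound for the node-restricted eavesdropper is tight only in the bandwidth-limited regime. We found the secrecy capacity in the storage-limited range of Corollary 2, and at all storage sizes under the conditions of Theorem 2. The capacity for the remaining parameters is still open, as is the best constant between $1/4$ and $0.64$ in Theorem 2. Our converses use the assumption that only the source generates randomness, and we do not know whether private randomness at the nodes can increase the capacity.
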